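# Representing All Nash Equilibria in Two-Action Tree Games: A Caterpillar Counterexample and Bounds for Every Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TreeNash algorithm represents all mixed-strategy Nash equilibria (MSNE) of a two-action graphical game on a tree by best response policies. Lucca, Irfan, and Ortiz (UAI 2026) state that it runs in polynomial time on generic caterpillars. We give a counterexample: on an open set of polymatrix games with $s$ spokes per spine node, the $2m$-th policy has at least $(s+1)^m$ segments. We then determine the worst case on every tree, up to a logarithmic factor in the exponent. It is governed by a parameter $\kappa$ of the tree, which we call the switch number. In every two-action game on an $n$-node tree, the policies have size $n^{O(\kappa)}$. For an open set of polymatrix games on the same tree, the equilibrium strategies of one player form at least $2^{\kappa-1}$ components. Subset Sum with about $\kappa/3$ items also embeds in polymatrix games on that tree. For classes of trees closed under taking subtrees and shortening paths by two edges, we obtain a dichotomy. TreeNash is polynomial if the class omits a spider, a comb, and a simple caterpillar. Otherwise, deciding whether a given player of a polymatrix game mixes in some MSNE is NP-complete.

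## 1 INTRODUCTION

When Kearns et al. [2001] defined graphical games, they also gave a message-passing algorithm, TreeNash, for two-action games on trees. Its messages describe every MSNE at once, so they can be used to choose among equilibria. For instance, on bounded-degree trees whose messages have polynomial size, an exact MSNE of nearly optimal welfare can be found in pseudopolynomial time [Elkind et al., 2007]. It is therefore natural to ask which trees have small messages.

The known answers concern a few special trees. Messages on an $n$-node tree have at most $3^n$ rectangles [Kearns et al., 2001]. Elkind et al. [2006] proved a quadratic bound on paths and an exponential lower bound on one family of trees of pathwidth two, and they left caterpillars open. Recently, Lucca et al. [2026] developed a geometric view of the messages. They sharpened the bound on paths, treated stars, and stated polynomial bounds for generic caterpillars.

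Related hardness results address other settings. Equilibria with prescribed properties are NP-hard to find in bimatrix games [Gilboa and Zemel, 1989] and on general graphs [Greco and Scarcello, 2005]. Finding one MSNE on a tree is PPAD-hard with twenty actions per player [Deligkas et al., 2020]. For pure equilibria, Jiang and Safari [2010] characterized the tractable graph classes of bounded in-degree.

This paper asks how far the results of Lucca et al. [2026] can be extended. We first show that polynomial bounds stop short of caterpillars. Their Lemma 11 and Theorems 7 and 8 fail on a ball of games whose radius does not depend on the length of the spine. Their results on paths and stars are not affected.

The counterexample leads to a parameter $\kappa$ that can be read off any tree. We prove that the worst-case message size, over all payoffs and roots, lies between $2^{\kappa-1}$ and $n^{O(\kappa)}$ on every tree. The upper bound needs no genericity assumption, and the lower bound holds on an open set of polymatrix games. The same construction encodes Subset Sum, so it also limits algorithms that do not pass messages.

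Three consequences follow. On caterpillars, the exponent depends on how often the spokes change parity along the spine. On complete binary trees, the worst-case size is $2^{\Theta(\sqrt n)}$. Among classes closed under subtrees and shortening, there are exactly three obstructions to polynomial size, and the simple caterpillars are one of them. Our lower bounds concern representing and selecting equilibria. They do not imply that finding a single MSNE is hard.

## 2 PRELIMINARIES

Throughout, $T$ is a tree with $n\ge3$ nodes.

**Definition 1** (Games)**.** Each node $v$ is a player whose strategy is its probability $p_v\in[0,1]$ of playing action 1. Its gain $\Delta_v$ from playing 1 rather than 0 is a multi-affine function of its neighbors' strategies. In a *polymatrix* game every $\Delta_v$ is affine. Player $v$ *best responds* if $\Delta_v>0$ implies $p_v=1$ and $\Delta_v<0$ implies $p_v=0$. An MSNE is a profile in which everyone best responds. Player $v$ *mixes* if $0<p_v<1$.

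Any such functions can be realized by payoffs, so we specify games by their gains. The input size $|\mathcal G|$ counts rational payoffs in binary, given as tables for graphical games and as edge matrices for polymatrix games. We write $E_v$ for the set of strategies that $v$ uses in some MSNE. The problem MIX asks whether a given player mixes in some MSNE.

**Definition 2** (Closeness)**.** Two games on $T$ are *$\varepsilon$-close* if their gains differ by at most $\varepsilon$ for every player and every profile.

The games that are $\varepsilon$-close to a polymatrix game include an open set of polymatrix games and an open set of graphical games.

### POLICIES AND EVENT POINTS

Root $T$, and give the root a dummy parent on which nobody depends. Let $T_v$ be the subtree rooted at $v$. In a rooted tree, a *leaf* is a node without children.

**Definition 3** (Best Response Policy [Kearns et al., 2001])**.** The policy $B_v\subseteq[0,1]^2$ consists of the pairs of strategies of $v$ and its parent that extend to a profile in which all players of $T_v$ best respond. Its *size* is the least number of axis-parallel rectangles, possibly segments or points, whose union it is.

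TreeNash computes these sets from the leaves upward. Each $B_v$ is closed. By Nash's theorem, every strategy of the parent occurs in some pair. If $v$ is the root, then $B_v$ is the product of $E_v$ and $[0,1]$, so TreeNash solves MIX.

Color the nodes properly with white and black. There are two such colorings, and we will use both.

**Definition 4** (Slices and Event Points)**.** Of $v$ and its parent, let the white one play $y$ and the black one play $x$. The *slice* $B_v(x)$ is the set of $y$ paired with $x$ in $B_v$. The set $\Gamma_v$ of *event points* consists of $0$, $1$, and the boundary points of all slices. Let $P_v=|\Gamma_v|$. A *cell* is an event point or a closed interval between consecutive event points.

Event points were introduced by Elkind et al. [2006]. Lemma 2 will show that $P_v$ is finite. Hence there are fewer than $2P_v$ cells, and every slice is a union of cells. If $P'_v$ is the count for the other coloring, then $B_v$ is a union of products of cells and has size at most $4P_vP'_v$.

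Let $v$ be black, and let $Q$ be a *box*, that is, a product of nonempty closed intervals, one for each child. Let $Z_v(Q,x)$ be the set of strategies $y$ of the parent such that $x$ is a best response to $(u,y)$ for some $u\in Q$. This set depends on $x$ only through whether $x=0$, $x=1$, or $0<x<1$. The following is a slight refinement of Lemma 6 of Kearns et al. [2001].

**Lemma 1.** *The set $Z_v(Q,x)$ is closed, and it is an interval or the complement of an interval in $[0,1]$. Each of its boundary points in $(0,1)$ is the unique zero of $\Delta_v(u,\cdot)$ for some vertex $u$ of $Q$.*

*Proof.* Let $U_+$ be the set of $y$ with $\Delta_v(u,y)>0$ for all $u\in Q$, and define $U_-$ with the opposite sign. By multi-affinity it suffices to test the vertices of $Q$. So $U_+$ and $U_-$ are relatively open intervals whose boundary points in $(0,1)$ have the stated form.

The set $Z_v(Q,x)$ is the complement of $U_+$ if $x=0$, of $U_-$ if $x=1$, and of $U_+\cup U_-$ otherwise. If both $U_+$ and $U_-$ are nonempty, then all the functions $\Delta_v(u,\cdot)$ are strictly monotone in the same direction. One of the two intervals then contains 0 and the other contains 1, so the complement of their union is an interval. □

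**Lemma 2.** *Let $c$ range over the children of $v$.*

*(a) If $v$ is white, then $\Gamma_v\subseteq\{0,1\}\cup\bigcup_c\Gamma_c$.*

*(b) If $v$ is black, then $P_v\le2+\prod_cP_c$.*

*(c) If $v$ is black and $s$ of its children are leaves, then $P_v\le(4s+8)\prod_{c\text{ not a leaf}}2P_c$.*

*Proof.* We use induction, so that each $\Gamma_c$ is finite.

(a) Let $y$ vary in an open gap of the set on the right. The strategies of each child that are paired with $y$ do not change. The condition for $y$ to be a best response is $\Delta_v=0$, which does not involve $y$. So no slice has a boundary point in the gap.

(b) The slice $B_v(x)$ is the union of the sets $Z_v(Q,x)$, where $Q$ ranges over products of cells contained in the slices $B_c(x)$. By Lemma 1, each tuple in $\prod_c\Gamma_c$ contributes at most one event point.

(c) The slice of a leaf child is $\{0\}$, $\{1\}$, or $[0,1]$, according to the sign of an affine function of $x$. Cut the $x$-axis at $0$, $1$, and the at most $s$ points where these signs change. This gives at most $2s+3$ points and gaps. Each of them, together with one cell for each remaining child, contributes at most two event points. □

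In particular, white leaves have two event points and black leaves have at most three.

## 3 REVISITING CATERPILLARS: AN EXPONENTIAL EXAMPLE

Let $C_{L,s}$ be the caterpillar with spine $v_1,\dots,v_L$ and $s\ge1$ spokes at each spine node, rooted at $v_L$. It is *simple* if $s=1$. Let $p_j$ be the strategy of $v_j$, with $p_0=p_{L+1}=0$. Let $\sigma_j$ be the sum of the strategies of the spokes of $v_j$. Put $q=s+1$ and define a polymatrix game by the gains

$$
\begin{aligned}
&p_j-t/q&&\text{for the $t$-th spoke of }v_j,\quad 1\le t\le s,\\
&\left(\sigma_j+\tfrac14+\tfrac12p_{j-1}\right)/q-p_{j+1}&&\text{for }v_j\text{ with $j$ odd},\\
&p_{j-1}-\left(\sigma_j+\tfrac12\right)/q&&\text{for }v_j\text{ with $j$ even}.
\end{aligned}
$$

Each pair of spine nodes shrinks the number it receives and prepends a digit of its own choosing, as in the construction of a Cantor set. Fix any game that is $\varepsilon$-close to this one, where $\varepsilon=1/(10q)$. We force players to mix by the usual matching-pennies argument [Elkind et al., 2007, Daskalakis et al., 2009].

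**Lemma 3.** *If $v_{2i-1}$ and $v_{2i}$ best respond, then both mix, and*

$$\left|p_{2i-1}-\frac{\sigma_{2i}+\frac12}{q}\right|\le\varepsilon,\qquad\left|p_{2i}-\frac{\sigma_{2i-1}+\frac14+\frac12p_{2i-2}}{q}\right|\le\varepsilon.$$

*Proof.* If $p_{2i}=1$, then the gain of $v_{2i-1}$ is at most $-1/(4q)+\varepsilon<0$, so $p_{2i-1}=0$. The gain of $v_{2i}$ is then at most $-1/(2q)+\varepsilon<0$, a contradiction. The case $p_{2i}=0$ is symmetric. So $v_{2i}$ mixes and has gain zero, which gives the first inequality. That inequality shows that $v_{2i-1}$ mixes, which gives the second. □

**Theorem 1.** *In every graphical game that is $\frac1{10(s+1)}$-close to the game above, and for $2\le2m<L$, the policy of $v_{2m}$ has size at least $(s+1)^m$. It contains $(s+1)^m$ horizontal segments, along each of which $p_{2m}$ is fixed and $p_{2m+1}$ ranges over $[0,1]$.*

*Proof.* Fix $p_{2m+1}$ and digits $d_1,\dots,d_m\in\{0,\dots,s\}$. At both $v_{2i-1}$ and $v_{2i}$, let the first $d_i$ spokes play 1 and the others play 0. Let $v_1,\dots,v_{2m}$ play an MSNE of the game that remains among them. By Lemma 3, both $p_{2i-1}$ and $p_{2i}$ lie in

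$$I_{d_i}=\left[\frac{d_i+1/4}{q}-\varepsilon,\ \frac{d_i+3/4}{q}+\varepsilon\right].$$

Since $1/(4q)>2\varepsilon$, all these spokes strictly best respond. Thus the pair $(p_{2m+1},p_{2m})$ is in the policy.

Once $d_i$ is fixed, the equation $\Delta_{v_{2i-1}}=0$ involves only $p_{2i}$ and, for $i\ge2$, $p_{2i-2}$. Its slopes in these variables are within $2\varepsilon$ of $-1$ and $1/(2q)$, so each variable determines the other. Hence $p_{2m}$ depends only on the digits, and not on $p_{2m+1}$. Conversely, the intervals $I_d$ are disjoint, so $p_{2i}$ determines $d_i$ and then $p_{2i-2}$. Distinct digit strings therefore give distinct segments.

It remains to show that no rectangle in the policy meets two of these segments. Consider any profile in which the subtree of $v_{2m}$ best responds, and let $i\le m$. If a spoke of $v_{2i}$ mixes, then $p_{2i}$ is that spoke's unique indifference point. Otherwise $\sigma_{2i}$ is an integer $d$. Then $p_{2i-1}\in I_d$ fixes the spokes of $v_{2i-1}$, so $d$ and $p_{2i-2}$ determine $p_{2i}$. By induction, $p_{2m}$ takes only finitely many values, so it is constant on every rectangle in the policy. □

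Lucca et al. [2026] assume that adjacent players depend on each other and that no player receives two messages with a common indifference point. Our ball contains such games. First make every coefficient nonzero. Then move up the spine, shifting each spoke's indifference point off the finitely many event points of the other messages received by its spine node.

Their Lemma 11 says that a vertical line crosses at most $2j+1$ horizontal segments of the $j$-th policy of a simple polymatrix caterpillar. For $j=10$, Theorem 1 gives at least 32. The step that fails is the assertion that sliding the two halves of a message against each other adds at most one crossing. In our example it doubles the number of crossings. Theorem 1 with $s=1$ also contradicts the running times in their Theorems 7 and 8.

The count $(s+1)^m$ is tight within a factor of four. Take any game on $C_{L,s}$ in which no spoke is always indifferent and the spokes of each spine node have distinct indifference points. The boxes of best responses of the spokes at one node then have at most $q$ vertices in total. Color the even spine nodes white. The proof of Lemma 2 gives $P_{v_{2i}}\le qP_{v_{2i-2}}+2+s$, starting from the value 1 at $i=0$. Hence $P_{v_{2m}}\le4q^m$.

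## 4 THE SWITCH NUMBER OF A TREE

The example is built from feedback loops. A white spoke adds an amount to a number carried by the white spine nodes. A later white node has a spare neighbor, which reads that number. The reading travels back through the black nodes and confirms the spoke's choice. The next definition counts how many independent loops a tree can hold.

**Definition 5** (Switch Number)**.** Let $G$ be a set of white nodes, and let $S$ be the smallest subtree containing $G$. A white node of $S$ is *free* if it has a neighbor outside $S$. We call $G$ a *switch set* if

1. the members of $G$ have degree at most one in $S$, and the other white nodes of $S$ have degree at most two in $S$; and
2. the path between any two members contains a free node, possibly one of its ends.

The *switch number* $\kappa=\kappa(T)$ is the largest size of a switch set under either coloring.

Stars have $\kappa=1$, and paths have $\kappa\le2$. In $C_{2k-1,1}$, the $k$ spokes at odd positions form a switch set.

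## 5 LOWER BOUNDS ON EVERY TREE

We first give each member of a switch set, except one, its own free node. We then build a game in which the remaining member plays a sum of independently chosen numbers.

### 5.1 FROM SWITCH SETS TO FRAMES

**Definition 6** (Frame)**.** A *frame with $k$ switches* is a subtree $S$ with a white root $g_0$ and white leaves $g_1,\dots,g_k$, in which every white node has at most one child. It comes with distinct free nodes $f_1,\dots,f_k\ne g_0$, called *marked*, such that $f_i$ is the first marked node on the path from $g_i$ to $g_0$. We allow $f_i=g_i$.

We can discard a switch by unmarking $f_i$ and pruning the part of $S$ that leads only to $g_i$. The result is again a frame.

**Lemma 4.** *Let $G$ be a switch set of size $k+1\ge2$ with subtree $S$, and let $\rho$ be a black node of $S$. In polynomial time we can make $S$ a frame with $G=\{g_0,\dots,g_k\}$ such that the subtree of each $f_i$ lies in one component of $S-\rho$.*

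*Proof.* Root $S$ at $\rho$. For $g\in G$, let $f(g)$ be the first free node on the path from $g$ to $\rho$, if there is one. The lowest common ancestor of two members is black. If their values of $f$ were equal, or both undefined, the path between them would contain no free node. So $f$ is injective, and it is undefined for at most one member.

Let $g_0$ be that member if it exists. Otherwise let $g_0$ be a member whose $f(g_0)$ is closest to $\rho$. Mark $f(g)$ for every $g\ne g_0$. In both cases no marked node lies on the path from $g_0$ to $\rho$. Rerooting at $g_0$ reverses only this path, so it changes no subtree of a marked node. □

### 5.2 THE GAME ON A FRAME

Fix a frame, integers $\alpha_i<0<\beta_i$ for $1\le i\le k$, and a closed interval $J$ of positive length. Choose a neighbor $h_i\notin S$ of each $f_i$. These nodes are distinct because $T$ is a tree. Call a white node of $S$ *inner* if it is not one of $g_0,\dots,g_k$. In this subsection, children and depths refer to $S$.

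We rescale each strategy by an increasing affine map from $[0,1]$ onto a convenient *range*. The rescaled strategy is written $y_w$ for a white node $w$ of $S$, $x_b$ for a black node $b$ of $S$, and $z_i$ for $h_i$. The following table defines a polymatrix game.

| Player | Range | Gain $\Delta^0$ |
|---|---|---|
| black $b\in S$ at depth $\delta$, with parent $w$ | $[-\delta-1,\delta+1]$ | $\sum_{u\text{ child of }b}y_u-y_w$ |
| unmarked inner $w$, with parent $b$ and child $c$ | $[-R_w,R_w]$ | $x_c-x_b$ |
| inner $w=f_i$, with child $c$ | $[-R_w,R_w]$ | $x_c-z_i$ |
| leaf $g_i\ne f_i$, with parent $b$ | $[\alpha_i,\beta_i]$ | $x_b$ |
| leaf $g_i=f_i$ | $[\alpha_i,\beta_i]$ | $z_i$ |
| $h_i$ | $[-1,1]$ | $y_{f_i}$ |
| $g_0$, with child $c$ | $J$ | $x_c$ |
| every other player | $[0,1]$ | $1$ |

Here $R_w$ is one plus the sum, over the grandchildren of $w$, of the largest absolute value in their ranges. All numbers have polynomial length. For the next two lemmas, fix any game that is $\varepsilon$-close to this one, where $\varepsilon=1/(10n)$.

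**Lemma 5.** *Suppose that all inner nodes and all black nodes of $S$ best respond.*

*(a) Every inner node $w$ and its child $c$ mix, so $|\Delta^0_w|\le\varepsilon$ and $|\Delta^0_c|\le\varepsilon$.*

*(b) If $z_i=1$, the only best response of $g_i$ is $\beta_i$. If $z_i=-1$, it is $\alpha_i$.*

*Proof.* (a) If $y_w=R_w$, then $\Delta^0_c\le-1$, so $x_c$ is at the bottom of its range. That range extends at least two units beyond the ranges of $z_i$ and of the parent of $w$. Hence $\Delta^0_w\le-2$, which contradicts $y_w=R_w$. The case $y_w=-R_w$ is symmetric. So $w$ mixes and $|\Delta^0_w|\le\varepsilon$. This puts $x_c$ in the interior of its range.

(b) The claim is immediate if $g_i=f_i$. Otherwise the white nodes strictly between $f_i$ and $g_i$ are unmarked. Applying (a) along this path shows that the parent $b$ of $g_i$ has $|x_b-z_i|\le n\varepsilon=1/10$. □

We also need each switch to outweigh those below it:

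$$\min(-\alpha_i,\beta_i)\ \ge\ 1+\sum_{j:\ f_j\text{ strictly below }f_i}\max(-\alpha_j,\beta_j)\qquad\text{for all }i.\tag{1}$$

**Lemma 6.** *(a) In every MSNE in which $g_0$ mixes, $|y_{g_0}-\sum_i\gamma_i|\le1/10$ for some choice of $\gamma_i\in\{\alpha_i,0,\beta_i\}$.*

*(b) Assume (1). Let $\gamma_i\in\{\alpha_i,\beta_i\}$, and suppose that $J$ contains every point within $1/2$ of $\sum_i\gamma_i$. Then there is an MSNE in which $g_0$ mixes and $|y_{g_0}-\sum_i\gamma_i|\le1/10$.*

*Proof.* (a) Since $g_0$ mixes, its child $c$ has $|x_c|\le\varepsilon$, so $c$ mixes too. Thus $y_{g_0}$ is within $\varepsilon$ of the sum of $y$ over its grandchildren. By Lemma 5(a), the same holds at every inner node.

Expand $y_{g_0}$ downward by this rule, with one exception. On reaching a node $f_i$ whose neighbor $h_i$ mixes, we have $|y_{f_i}|\le\varepsilon$, and we drop the term. Every leaf $g_i$ that remains has $z_i=\pm1$, so it plays $\alpha_i$ or $\beta_i$ by Lemma 5(b). Each error of $\varepsilon$ is charged to a different black node, so the total error is at most $n\varepsilon$.

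(b) Fix $y_{g_i}=\gamma_i$ and $z_i=\operatorname{sign}\gamma_i$. Let all other players play an MSNE of the remaining game. By Lemma 5(b), each $g_i$ best responds. By Lemma 5(a), $y_{f_i}$ is within $1/10$ of the sum of the $\gamma_j$ over the leaves in the subtree of $f_i$. These leaves are $g_i$ and the $g_j$ with $f_j$ strictly below $f_i$. By (1), $y_{f_i}$ has the sign of $\gamma_i$ and absolute value at least $9/10$. So $h_i$ best responds, and the profile is an MSNE.

Let $c$ be the child of $g_0$. The sum of $y$ over the children of $c$ is within $(n-1)\varepsilon$ of $\sum_i\gamma_i$. If $y_{g_0}=\max J$, then $c$ has negative gain, so $x_c=-2$ and $g_0$ has negative gain, a contradiction. The case $y_{g_0}=\min J$ is symmetric. So $g_0$ mixes, hence so does $c$, and the estimate follows. □

### 5.3 SIZE AND HARDNESS

Two choices of the numbers $\alpha_i,\beta_i$ give our lower bounds.

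**Theorem 2.** *On every tree $T$ there are a polymatrix game and a player $g_0$ with the following property. In every $\frac1{10n}$-close graphical game, $E_{g_0}$ has at least $2^{\kappa-1}$ connected components, and with $g_0$ as the root, some child of $g_0$ has a policy of size at least $2^{\kappa-1}$.*

*Proof.* The case $\kappa=1$ is trivial. Otherwise Lemma 4 gives a frame with $k=\kappa-1$ switches. Number them so that every marked node comes after its marked descendants. Take $\beta_i=-\alpha_i=3^i$ and $J=[-3^{k+1},3^{k+1}]$. Then (1) holds, and the $2^k$ sums $\sum_i\pm3^i$ are distinct integers. By Lemma 6(b), each is within $1/10$ of a point of $E_{g_0}$. By Lemma 6(a), every point of $E_{g_0}$ is within $1/10$ of an integer. So there are at least $2^k$ components.

Let $c$ be the child of $g_0$ in $S$. All players in the other branches at $g_0$ have dominant strategies. Given these, the gain of $g_0$ vanishes at exactly one value $x^*$ of $x_c$. So $B_c(x^*)$ and $E_{g_0}$ agree in the interior of $J$, and $B_c$ needs at least $2^k$ rectangles. □

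**Theorem 3.** *Given a tree $T$, a switch set of size at least $3m+3$, and a Subset Sum instance with $m\ge1$ items, we can construct in polynomial time a polymatrix game on $T$ and a player $g_0$ with the following property. In every $\frac1{10n}$-close graphical game, $g_0$ mixes in some MSNE if and only if the instance has a solution.*

*Proof.* Let $G$ be the switch set and $S$ its subtree. Choose a centroid $\rho$, that is, a node such that each component of $S-\rho$ contains at most half of $G$. If $\rho$ is white, it has degree two in $S$ and splits $G$ exactly in half, so its neighbors in $S$ are centroids too. We may therefore take $\rho$ black.

Divide the components of $S-\rho$ into two groups, each containing at least a third of $G$. To form the first group, take one component containing at least a third if there is one, and otherwise add components until a third is reached. Apply Lemma 4 and discard switches until exactly $m$ remain in each group. No marked node of one group lies below a marked node of the other. Number each group $1,\dots,m$ with descendants first.

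Let the items be positive integers $a_1,\dots,a_m$, and let the target be a positive integer $t$. Put

$$D=2m+1,\qquad K=1+t+\textstyle\sum_ia_i,\qquad W_i=4^iDK,\qquad\tau=2m+Dt.$$

The $i$-th switch of the first group gets $(\alpha,\beta)=(1-W_i,\ 1+W_i+Da_i)$. The $i$-th switch of the second group gets $(1-W_i,\ 1+W_i)$. Let $J=[\tau-\frac12,\tau+\frac12]$. Condition (1) holds because its right side is at most $m+W_i/3+DK\le W_i-1$.

Suppose that $\sum_{i\in A}a_i=t$. In the first group choose $\beta$ exactly for $i\in A$, and in the second group choose $\beta$ exactly for $i\notin A$. The terms $W_i$ cancel and the sum is $\tau$. By Lemma 6(b), $g_0$ mixes in some MSNE.

Conversely, suppose that $g_0$ mixes in some MSNE. The sum given by Lemma 6(a) is an integer within $3/5$ of $\tau$, so it equals $\tau$. Every nonzero term is 1 modulo $D$, so all $2m$ terms are nonzero. Let $A$ be the set of switches in the first group that contribute $\beta$. Subtracting $2m$ and dividing by $D$ gives $\sum_{i\in A}a_i\equiv t\pmod K$. Both sides lie in $[0,K)$, so they are equal. □

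The Exponential Time Hypothesis (ETH) implies that Subset Sum with $m$ items cannot be solved in time $2^{o(m)}$ times a polynomial in the input length. This follows from the sparsification lemma [Impagliazzo et al., 2001] and the standard reduction from 3SAT. Also, MIX is in NP for polymatrix games: once we guess the supports, the remaining conditions are linear. We obtain the following.

**Corollary 1.** *Let $T_1,T_2,\dots$ be trees such that $T_k$, together with a switch set of size at least $k$, can be constructed in time $2^{o(k)}$. Under ETH, MIX for polymatrix games on $T_k$ cannot be solved in time $2^{o(k)}\operatorname{poly}(|\mathcal G|)$. If the construction takes time polynomial in $k$, then MIX for polymatrix games on these trees is NP-complete.*

Unlike the example of Section 3, the games of this section use exponentially large payoffs, written in binary.

## 6 AN UPPER BOUND ON EVERY TREE

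We now show that a small switch number forces small policies in all games, degenerate or not. Applying Lemma 2(c) at every black node would lose a factor at each of them. We avoid this by treating long stretches of the tree in one step. We then charge the remaining factors to the members of a switch set. Fix a game, a root, and a coloring.

### 6.1 GROWTH ALONG A RUN

A node is a *key node* if it is a leaf, a white node with at least two children, or a black node with at least two children that are not leaves. Every other node has a *main child*: its child that is not a leaf if there is one, and an arbitrary child otherwise. Its remaining children are called *side spokes*. Side spokes are white leaves with black parents.

Following main children from any node $v$ until we reach a key node gives a path $v=v_\ell,\dots,v_1,v_0$ with $\ell\ge0$. We call it the *run* of $v$. The next proof extends the use of fractional-linear maps on paths by Elkind et al. [2006] and Lucca et al. [2026].

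**Lemma 7.** *We have $P_v=O(n^3)\cdot P_{v_0}$. If the run has no side spokes, then $P_v\le P_{v_0}+2\ell$.*

*Proof.* The second claim follows from Lemma 2(a,b). For the first, fix $x$ and put $x_\ell=x$. Going down the run, we express $B_{v_j}(x_j)$ through a single slice of $B_{v_{j-1}}$.

*Black $v_j$.* Put $x_{j-1}=x_j$, and let $Q_j$ be the box of best responses of its side spokes to $x_j$. Then $B_{v_j}(x_j)=\Phi_j(B_{v_{j-1}}(x_{j-1}))$, where

$$\Phi_j(A)=\bigcup_{y\in A}Z_{v_j}(\{y\}\times Q_j,\,x_j).$$

The map $\Phi_j$ commutes with unions. By Lemma 1, it sends a closed interval to at most two closed intervals, and if there are two, one contains 0 and the other contains 1. So it increases the number of components of a finite union of closed intervals by at most two.

*White $v_j$.* If its only child plays $x'$, its gain is $\lambda(x_j)x'+\mu(x_j)$, with $\lambda$ and $\mu$ affine. If this has no zero $x'\in[0,1]$, the slice is a subset of $\{0,1\}$, and we stop. If it vanishes identically, the slice is $[0,1]$, and we stop. Otherwise put $x_{j-1}=-\mu(x_j)/\lambda(x_j)$. The slice is then $B_{v_{j-1}}(x_{j-1})$ together with a subset of $\{0,1\}$. Let $\Phi_j$ be the identity.

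It follows that $B_v(x)$ is a union of sets $\Phi_\ell\circ\dots\circ\Phi_{j+1}(I)$. Here either $j=0$ and $I$ is a cell of $v_0$, or $j\ge1$ and $I$ is $\{0\}$, $\{1\}$, or $[0,1]$. There are at most $2P_{v_0}+3n$ such pairs $(j,I)$, and each resulting set has $O(n)$ boundary points.

Finally, we count the sets that one pair produces as $x$ varies. By induction, each $x_i$ is a ratio of two fixed affine functions of $x$, with nonzero denominator whenever $x_i$ is defined. The map $\Phi_i$ is determined by the signs of $x_i$, of $x_i-1$, and of the gains of the side spokes at $x_i$. So all the maps together are determined by the signs of $O(n)$ affine functions of $x$, and these take $O(n)$ sign patterns. Therefore $P_v\le(2P_{v_0}+3n)\cdot O(n^2)$. □

### 6.2 CHARGING THE GROWTH TO SWITCHES

Let $N=Cn^3$, where the absolute constant $C$ is large enough that Lemma 7 gives $P_v\le NP_{v_0}$ and that $N\ge6n+8$.

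**Lemma 8.** *Every node $v$ has $2P_v\le N^{6\kappa}$. For black $v$, the product of $2P_c$ over its children $c$ that are not leaves is also at most $N^{6\kappa}$.*

*Proof.* Let $G$ be a set of white nodes of $T_v$, and let $S'$ be the union of their paths to $v$. Call $G$ *sealed at $v$* if both of the following hold.

- In $S'$, the members of $G$ have no children and the other white nodes have at most one child.
- The path from any member to another member, or to $v$, contains a white node with a child outside $S'$.

Let $k_v$ be the largest size of a set sealed at $v$, where the empty set is allowed. A nonempty sealed set is a switch set, so $k_v\le\kappa$. We use four facts.

1. $k_v\ge k_c$ for every child $c$, since a set sealed at $c$ is sealed at $v$.
2. If $v$ is black, then $k_v\ge\sum_ck_c$, since the union of sets sealed at its children is sealed at $v$.
3. If $v$ is white and not a leaf, then $k_v\ge1$, since $\{v\}$ is sealed.
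4. Let $v$ be white with at least two children. If the run of one of its children ends at $v_0$ and has a side spoke $g$, then $k_v\ge k_{v_0}+1$.

For the last fact, add $g$ to a set sealed at $v_0$. The path from $g$ joins the run at a black node. The path from an old member to $g$ contains that member's path to $v_0$. The path from $g$ to $v$ contains $v$, which has an unused child. So the enlarged set is sealed at $v$.

Let $e(0)=0$ and $e(k)=6k-5$ for $k\ge1$. We prove by induction on $|T_v|$ that

$$P_v\le3|T_v|\,N^{e(k_v)}\quad\text{for every key node }v.\tag{2}$$

If (2) holds at the end of the run of an arbitrary node $u$, then Lemma 7 and Fact 1 give

$$2P_u\le N^{e(k_u)+2}.\tag{3}$$

*Case 1: $v$ is a leaf.* Then $P_v\le3$.

*Case 2: $v$ is white with at least two children.* Let $c$ be a child whose run has length $\ell$ and ends at $v_0$. If the run has no side spokes, then $P_c\le P_{v_0}+2\ell\le3|T_c|N^{e(k_v)}$. If it has one, then Fact 4 gives

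$$P_c\le3|T_{v_0}|N^{e(k_{v_0})+1}\le3|T_c|N^{e(k_v)}.$$

By Lemma 2(a), $P_v\le\sum_cP_c$, and (2) follows.

*Case 3: $v$ is black with at least two children that are not leaves.* Each such child has $k_c\ge1$ by Fact 3. By (3) and Fact 2,

$$\prod_{c\text{ not a leaf}}2P_c\ \le\ \prod_{c\text{ not a leaf}}N^{6k_c-3}\ \le\ N^{6k_v-6}.$$

Lemma 2(c) now gives $P_v\le N^{6k_v-5}$, which proves (2).

The first claim of the lemma follows from (3). The first inequality in Case 3 holds at every black node, so the second claim follows from Fact 2. □

### 6.3 RUNNING TIME

Lemma 8 bounds the work at each node as well as the size of its message.

**Theorem 4.** *For every two-action graphical or polymatrix game on $T$ and every root, all policies have size $n^{O(\kappa)}$. TreeNash can compute them in time $n^{O(\kappa)}\operatorname{poly}(|\mathcal G|)$. In particular, MIX can be solved in this time.*

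*Proof.* The size bound is Lemma 8 applied to both colorings. We store each policy as its two lists of event points and the products of cells that it contains.

To compute $B_v$, color $v$ black. Cut the axis of its strategy $x$ at $0$, $1$, and the event points of the children's policies on that axis. On each resulting point or gap, the slices $B_c(x)$ are constant. Enumerate the boxes $Q$ formed by one component of each slice. The slice of a leaf has one component, so by Lemma 8 there are at most $N^{6\kappa}$ boxes.

Compute each $Z_v(Q,x)$ from the intervals $U_\pm$ of Lemma 1. For a payoff table, list the vertices of $Q$, which takes time polynomial in the size of the table. For a polymatrix game, minimize and maximize the gain one coordinate at a time. Take the union of the results, and discard cut points that are not event points.

It remains to bound the bit lengths. An event point is $0$, $1$, an event point of a child, or a ratio of two multi-affine expressions in one event point from each child. The bit length of its denominator is thus at most the sum of theirs, plus a polynomial in the size of the payoffs of $v$. Summing over $T_v$ gives a polynomial bound. □

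## 7 CATERPILLARS, BINARY TREES, AND CLOSED CLASSES

### 7.1 CATERPILLARS

A *caterpillar* is a tree whose nodes of degree at least two form a path, its spine. Call a node of degree at least three a *branch node*. List the branch nodes along the spine, and let $r$ be the number of consecutive pairs at odd distance. The following replaces Theorems 7 and 8 of Lucca et al. [2026].

**Corollary 2.** *Every caterpillar has $r/2<\kappa\le r/2+4$. Hence TreeNash runs in time $n^{O(r+1)}\operatorname{poly}(|\mathcal G|)$ on all two-action games on it, and for some root and an open set of polymatrix games, a policy has size at least $2^{r/2-1}$.*

*Proof.* The lower bound is trivial if there are no branch nodes. Otherwise they form $r+1$ consecutive groups of alternating colors. Choose one spoke from the first group, one from the third, and so on. The spokes of the groups in between supply free nodes, so this is a switch set.

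For the upper bound, a switch set has at most two members on the spine. Suppose that $t\ge2$ of its members are spokes. They are attached to distinct black spine nodes, and all but the outer two of these are branch nodes. Between consecutive ones lies a free node, which is a white branch node. This gives $2t-3$ branch nodes of alternating colors, so $r\ge2t-4$. The remaining claims follow from Theorems 2 and 4. □

In particular, TreeNash is polynomial for any number of spokes if all branch nodes are at even distances from each other.

Caterpillars also show that both general bounds are attained. On $C_{L,1}$ we have $\kappa=L/2+O(1)$. By Lemma 2(a,b), every set $E_v$ there has $O(2^{L/2})$ components, which matches Theorem 2 up to a constant factor. On $C_{L,L}$, Theorem 1 gives policies of size $n^{\Omega(\kappa)}$, which matches Theorem 4 up to a constant in the exponent.

### 7.2 COMPLETE BINARY TREES

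Complete binary trees turn out to have much smaller policies than simple caterpillars.

**Corollary 3.** *On the complete binary tree with $n$ nodes, the worst-case size of a policy directed toward the top node is $2^{\Theta(\sqrt n)}$, and these policies can be computed in time $2^{O(\sqrt n)}\operatorname{poly}(|\mathcal G|)$. Under ETH, MIX for polymatrix games on these trees cannot be solved in time $2^{o(\sqrt n)}\operatorname{poly}(|\mathcal G|)$.*

*Proof.* Let the height be $H$. If all nodes of one level have at most $P$ event points, then by Lemma 2 the next level has at most $2P$ if it is white and at most $2P^2$ if it is black. Two levels therefore take $P$ to at most $8P^2$. So $\log P=O(2^{H/2})=O(\sqrt n)$ under both colorings. Since nodes have at most two children, the procedure of Theorem 4 is polynomial in these counts and in $|\mathcal G|$.

For the lower bounds, let $H\ge3$ and $d=\lfloor(H-1)/2\rfloor$. Color the top node $g_0$ white. Starting from it, keep one child of each white node and both children of each black node, down to depth $2d$. The $2^d=\Theta(\sqrt n)$ white nodes reached are free. With $g_0$ they form a switch set, and marking each of them gives a frame rooted at $g_0$. The proof of Theorem 2 and Corollary 1 now apply. □

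### 7.3 THREE OBSTRUCTIONS

To *shorten* a tree is to replace a path of three edges, whose two middle nodes have degree two, by a single edge. A class of trees is *closed* if it is closed under shortening and under taking subtrees. We consider three families, indexed by $k$.

- The *spider* consists of a hub and $k$ legs of two edges each.
- The *comb* is a path on $2k-1$ nodes with a leg of two edges at each odd position.
- The *simple caterpillar* is $C_{k,1}$.

**Theorem 5.** *Let $\mathcal T$ be a closed class of trees.*

*(a) If $\mathcal T$ omits some spider, some comb, and some simple caterpillar, then $\kappa$ is bounded on $\mathcal T$, and TreeNash runs in polynomial time on all two-action graphical and polymatrix games on $\mathcal T$.*

*(b) Otherwise, there are arbitrarily large trees in $\mathcal T$ with policies of size $2^{\Omega(n)}$ for a suitable root, and MIX is NP-complete for two-action polymatrix games on $\mathcal T$.*

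*Proof.* (b) The class contains one of the three families entirely. In the spider and the comb, the middle nodes of the $k$ legs form a switch set. In the simple caterpillar, the spokes at odd positions do. Apply Theorem 2 and Corollary 1.

(a) Each family is increasing, so for some $k\ge2$ the class omits the $k$-th member of all three. Let $G$ be a switch set in a tree $T\in\mathcal T$, with subtree $S$. Any node of $S$ that has degree one in $T$ belongs to $G$ and is not free.

Suppose that a node has degree at least $k+1$ in $S$. It is black. By the second condition of Definition 5, at most one of its neighbors in $S$ has degree one in $T$. So $T$ contains the $k$-th spider, a contradiction.

Suppose next that a path of $S$ has $2k$ interior nodes of degree at least three in $S$. These nodes are black, and for each we choose a neighbor in $S$ off the path. If $k$ of the chosen neighbors have degree at least two in $T$, we get $k$ legs of two edges at even distances along the path. Deleting everything else and shortening gives the $k$-th comb, a contradiction.

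Otherwise $k$ of the chosen neighbors have degree one in $T$. Between any two consecutive ones, the path has a free white node, and we keep one of its neighbors outside $S$. This gives $2k-1$ spokes with consecutive attachment points at odd distance. Deleting everything else and shortening gives $C_{2k-1,1}$, which contains $C_{k,1}$. This is again a contradiction.

So $S$ has maximum degree at most $k$, and each of its paths has fewer than $2k$ interior branching nodes. Hence $|G|\le k^{2k}$, and Theorem 4 applies. □

## 8 CONCLUSION

We have shown that the polynomial bounds for TreeNash on paths and stars do not extend to caterpillars, even generic ones. They extend to all trees of bounded switch number, and among closed classes they extend no further.

Two questions remain. For classes that are not closed, our bounds do not decide whether the policies have polynomial size when $\kappa$ is unbounded but $O(\log n)$. Section 7.1 shows that the answer there depends on more than $\kappa$ and $n$. Our hardness results also concern only equilibrium selection, so they leave room for faster methods that find one MSNE without representing the others.
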